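# Combining leaks against rational analysts: tight bounds and a plateau at one quarter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Boreale and Corradi's model of rational search, an analyst who knows the prior of a secret $X$ selects a list of guesses, pays one unit per guess, and earns a reward $\alpha$ if the list contains $X$. The *relative advantage* of an observation is the largest increase in expected gain that it brings, as a fraction of $\alpha$, over all $\alpha$. We determine how much this quantity can grow when conditionally independent observations are combined. Suppose that $X$ takes at most $N$ values and that the individual relative advantages sum to at most $\varepsilon$. Over all priors and channels, the largest joint relative advantage is $\Theta(\min\{1,\varepsilon\log N\})$, uniformly in the number $n\ge2$ of observations. For $1/\log N\ll\varepsilon\ll1/\log\log N$ it converges to exactly $1/4$. For $\varepsilon\sim\lambda/\ln\ln N$ we give its limit in closed form. For deterministic channels the plateau at $1/4$ disappears, and the optimal factor is $\Theta(\log\log N)$.

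*Keywords:* Quantitative information flow, Decision theory, Composition, Value of information

## 1. Introduction

Quantitative information flow (QIF) measures what an observable $Y$ reveals about a secret $X$. A secret is often exposed through several channels, each of which has been assessed separately, and one would like to combine the assessments. For mutual information this is easy: if $Y_1$ and $Y_2$ are independent given $X$, then $I(X;Y_1,Y_2)\le I(X;Y_1)+I(X;Y_2)$.

Boreale and Corradi [2] measure an observation by its value to an analyst who pays for guesses and is rewarded for finding the secret. They call this value *advantage*. For conditionally independent observations they give the chain rule $A(X;Y_1,Y_2)=A(X;Y_1)+A(X;Y_2|Y_1)$ [2, Proposition 2]. The last term still depends on both channels. We ask how far this identity can be strengthened to a bound involving only the separate observations. In particular, if each observation is nearly worthless to every such analyst, whatever the reward, how much can they be worth together?

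We first define relative advantage and the corresponding extremal problem (Section 2). We then state the answer for arbitrary priors on at most $N$ secrets (Section 3). Subadditivity holds up to a factor $O(\log N)$, and this is optimal. However, this amplification saturates at one quarter of the reward. Exceeding a quarter by a fixed amount requires individual values summing to $\Omega(1/\log\log N)$, and on that scale we find the exact asymptotic trade-off. As a consequence, two observations of small relative advantage $\eta$ need $\exp\Theta(1/\eta)$ secrets to reach a fixed joint value in $(0,1/4)$, and $\exp\exp\Theta(1/\eta)$ secrets to reach one in $(1/4,1)$.

Uniform priors and deterministic channels behave better (Section 4). The lower bounds come from two explicit systems, based on cover traffic and on keys of variable length (Section 5). Related work is discussed last (Section 6). The longer upper bound proofs are in Appendix A.

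## 2. Setup

All random variables take finitely many values. The secret $X$ has a prior $p$ of full support, and the analyst knows the prior and the channels. For a reward $\alpha>0$, a list $w$ of guesses gains $\alpha1_{X\in w}-|w|$. It is optimal to list the secrets of probability at least $1/\alpha$ [2, Lemma 2]. The maximal expected gain and the advantage of an observation $Y$ are therefore
$$G_\alpha(p)=\sum_x(\alpha p(x)-1)^+,\qquad A_\alpha(X;Y)=E_y\big[G_\alpha(p(\cdot|y))\big]-G_\alpha(p).$$
We define *relative advantage* by
$$a(X;Y)\triangleq\sup_{\alpha>0}\frac{A_\alpha(X;Y)}{\alpha}\in[0,1].$$

**Remark 1** *(An interpretation without rewards).* Let $V_k$ be the best success probability of a randomized list of expected size at most $k$. Both before and after the observation, $V_k$ is concave and nondecreasing in $k$. Writing $G_\alpha$ for the corresponding maximal expected gain, we have $G_\alpha/\alpha=\max_k(V_k-k/\alpha)$ and $V_k=\inf_\alpha(G_\alpha+k)/\alpha$. Hence $a(X;Y)$ is also the largest increase in success probability that $Y$ brings at an equal expected number of guesses.

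**Remark 2** *(One reward does not suffice).* Let $X$ be a uniform bit, reported correctly with probability $2/3$. At $\alpha=3/2$, one report has advantage zero and two independent reports have positive advantage. Thus no multiplicative composition bound holds at a single reward.

For distributions $P,Q$ and $\gamma>0$, let
$$J_\gamma(P,Q)\triangleq\sum_y(P(y)-\gamma Q(y))^+-(1-\gamma)^+ .$$
This is the hockey-stick divergence [11,13]. For $\gamma\le1$ it equals $\sum_y(\gamma Q(y)-P(y))^+$. At $\gamma=1$ it is the total variation distance $\mathrm{TV}(P,Q)$, and
$$0\le J_\gamma(P,Q)\le\min\{1,\gamma\}\,\mathrm{TV}(P,Q).\tag{1}$$

**Lemma 1** *(Decomposition).* *Let $P_x$ be the law of $Y$ given $X=x$, and let $\bar P$ be the law of $Y$. Put $\tau=1/\alpha$ and $\gamma_x=\tau/p(x)$. Then*
$$A_\alpha(X;Y)/\alpha=\sum_xp(x)J_{\gamma_x}(P_x,\bar P).\tag{2}$$

**Proof.** Both sides equal $\sum_{x,y}(p(x)P_x(y)-\tau\bar P(y))^+-\sum_x(p(x)-\tau)^+$. □

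We call $\tau$ the *threshold*. The term indexed by $x$ in (2), which lies in $[0,p(x)]$, is the *contribution* of $x$.

A *system* consists of $X$ and observations $Y=(Y_1,\dots,Y_n)$ that are independent given $X$. It has *budget* $\varepsilon>0$ if $\sum_ja(X;Y_j)\le\varepsilon$. Write $P_{x,j}$ for the law of $Y_j$ given $X=x$, and $Q_j$ for the law of $Y_j$, discarding outputs of probability zero. Put
$$P_x=\prod_jP_{x,j},\qquad Q=\prod_jQ_j,\qquad L_x=P_x/Q,\qquad\xi_x=\sum_j\mathrm{TV}(P_{x,j},Q_j).$$
In general $Q$ differs from $\bar P=\sum_xp(x)P_x$. By Lemma 1, a system with budget $\varepsilon$ satisfies
$$\sum_xp(x)\sum_jJ_{\tau'/p(x)}(P_{x,j},Q_j)\le\varepsilon\qquad\text{for every }\tau'>0.\tag{3}$$
Taking $\tau'=p(x)$ gives
$$p(x)\xi_x\le\varepsilon\qquad\text{for every }x.\tag{4}$$

Our object of study is
$$\Phi_n(N,\varepsilon)\triangleq\sup a(X;Y_1,\dots,Y_n),$$
where the supremum runs over systems with at most $N$ secrets and budget $\varepsilon$. It is nondecreasing in $n$, $N$ and $\varepsilon$. We let $\Phi_\infty=\sup_n\Phi_n$.

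## 3. General results on combined observations

Our first result determines $\Phi_n$ up to an absolute constant. For each of Theorems 1–3, the lower bound is proved in Section 5 and the upper bound in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $2\le n\le\infty$, $N\ge3$ and $\varepsilon>0$,*
$$\tfrac1{12}\min\{1,\varepsilon\ln N\}\le\Phi_n(N,\varepsilon)\le\min\{1,C\varepsilon\ln N\}.$$

One might expect $\Phi_n$ to approach $1$ as $\varepsilon\ln N$ grows. The next result shows that a much larger budget is needed. Define
$$\kappa_n\triangleq n\ln\frac n{n-1},\qquad\kappa_\infty\triangleq1,$$
and, for $0\le m\le1$,
$$F(m)\triangleq m+\max_{0\le u\le1-m}u(1-u)=\begin{cases}m+\frac14&\text{if }m\le\frac12,\\[2pt]2m-m^2&\text{if }m\ge\frac12.\end{cases}\tag{5}$$
The function $F$ is continuous and increases strictly from $1/4$ to $1$.

**Theorem 2** *(Limit law).* *Fix $2\le n\le\infty$. Suppose that $\varepsilon_N\ln N\to\infty$ and $\varepsilon_N\ln\ln N\to\lambda\in[0,\infty)$. Then*
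$$\lim_{N\to\infty}\Phi_n(N,\varepsilon_N)=F\big(\min\{1,\lambda/\kappa_n\}\big).$$
*In particular, the limit is $1/4$ when $\lambda=0$. The limit is unchanged if all observations are required to use the same channel.*

**Remark 3** *(The two terms of $F$).* Bayes' rule reads
$$p(x|y)=p(x)\,L_x(y)\,\frac{Q(y)}{\bar P(y)}.$$
A secret may become worth trying because the evidence $L_x$ in its favor accumulates. The term $m$ in (5) is the mass that travels to the threshold from far below in this way.

A secret that already lies at the threshold can benefit from the last factor alone, even if no single observation changes its probability. If such secrets have mass $u$, then $\bar P\ge uQ$, and their contribution is at most $u(1-u)$. This is the source of the constant $1/4$.

**Corollary 1.** *Let $N(\eta,v)$ be the least number of secrets in a system with $a(X;Y_1)\le\eta$, $a(X;Y_2)\le\eta$ and $a(X;Y_1,Y_2)\ge v$. For fixed $v$ and $\eta\to0$:*

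- *if $0<v<1/4$, then $\ln N(\eta,v)=\Theta(1/\eta)$;*
- *if $1/4<v<1$, then $\ln\ln N(\eta,v)\sim F^{-1}(v)\ln2/\eta$.*

**Proof.** In the first case, Theorem 1 gives the lower bound. For the upper bound use Proposition 2 below, with $\beta=1/2$, a fixed $K$ such that $(1-1/K)/4\ge v$, and $M=\lceil K^{1/(2\eta)}\rceil$.

In the second case, take $m\in(0,1)$, $N=\lceil\exp\exp(m\ln2/\eta)\rceil$ and $\varepsilon=2\eta$. By Theorem 2, the best joint value tends to $F(m)$, also when the two channels are identical. Now let $m$ approach $F^{-1}(v)$ from either side. □

**Remark 4** *(The chain rule).* The conditional advantage of [2] is $A_\alpha(X;Y_2|Y_1)=A_\alpha(X;Y_1,Y_2)-A_\alpha(X;Y_1)$. Hence $\sup_\alpha A_\alpha(X;Y_2|Y_1)/\alpha$ is within $\varepsilon$ of $a(X;Y_1,Y_2)$. Theorem 2 with $n=2$ therefore also gives the asymptotic worst case of the conditional term.

## 4. Special cases

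We consider the two main restrictions studied in [2].

### 4.1. Uniform prior

Here the problem reduces to standard properties of total variation. We record the bound for comparison.

**Proposition 1.** *If the prior is uniform, a system with budget $\varepsilon$ has $a(X;Y)\le2\varepsilon$.*

**Proof.** Taking $\tau'$ in (3) to be the common prior probability gives $\sum_xp(x)\xi_x\le\varepsilon$. Since $\mathrm{TV}(P_x,Q)\le\xi_x$, convexity gives $\mathrm{TV}(\bar P,Q)\le\varepsilon$. Now use (1), (2) and the triangle inequality. □

### 4.2. Deterministic channels

Let $\Phi_n^{\det}$ be defined like $\Phi_n$, with an arbitrary prior but with each $Y_j$ a function of $X$.

**Theorem 3.** *Let $2\le n\le\infty$.*

1. *There is an absolute constant $C'$ such that $\Phi_n^{\det}(N,\varepsilon)\le C'\varepsilon\ln\ln N$ for all $N\ge16$ and $\varepsilon>0$.*
2. *If $n$ is fixed and $\varepsilon_N\ln\ln N\to\lambda\in[0,\infty)$, then $\Phi_n^{\det}(N,\varepsilon_N)\to\min\{1,\lambda/\kappa_n\}$.*

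The second part shows that the factor $\ln\ln N$ in the first is optimal up to a constant. Thus both the factor $\ln N$ and the plateau require randomized channels.

## 5. Applications

We examine two idealized systems, which together give all the lower bounds.

### 5.1. Cover traffic

Let $K\ge2$, $M\ge1$, $0<\beta<1$ and $H_M=\sum_{i=1}^M1/i$. With probability $1-\beta$ a sender is idle, a state denoted by $x_0$. Otherwise it sends a message $i\in\{1,\dots,M\}$ to a recipient $k\in\{1,\dots,K\}$. Messages follow Zipf's law:
$$p(i,k)=\frac{\beta}{K\,i\,H_M}.$$
The channel reveals the recipient. An idle sender hides its state by contacting a fresh uniform recipient in each run.

**Proposition 2.** *Two independent runs with the same secret satisfy*
$$a(X;Y_j)\le\frac{\beta\ln K}{H_M},\qquad a(X;Y_1,Y_2)\ge\beta(1-\beta)\Big(1-\frac1K\Big).$$

**Proof.** Put $c=\beta/H_M$. One observation leaves the probability of $x_0$ unchanged. For each $i$, it replaces $K$ probabilities $c/(Ki)$ by one probability $c/i$. Thus, with $\tau=1/\alpha$,
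$$\frac{A_\alpha(X;Y_j)}\alpha=\sum_i\Big[\Big(\frac ci-\tau\Big)^+-\Big(\frac ci-K\tau\Big)^+\Big]=\int_\tau^{K\tau}\#\{i:c/i>t\}\,dt\le c\ln K.$$

For two observations, $P_{x_0}$ is uniform on all $K^2$ pairs. Given $X\ne x_0$, the pair is uniform on the diagonal. Hence $\mathrm{TV}(P_{x_0},\bar P)=\beta(1-1/K)$. At $\tau=1-\beta$, the contribution of $x_0$ alone gives the second inequality. □

For example, take $K=2$, $\beta=1/2$ and $M=2^{127}-1$, so that the secret fits in 128 bits. One run is worth at most $1/254$ of the reward, whatever the reward is. At $\alpha=2$, two runs are worth at least $1/8$ of it.

### 5.2. Keys of variable length

In the second system, each observation discloses about a fraction $1/n$ of a key. The key length is spread over many orders of magnitude. For any given reward, most keys are then either cheap to find already, or still too expensive after one observation.

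**Proposition 3.** *Fix an integer $n\ge2$ and $0<m<1$. As $N\to\infty$, there are systems with at most $N$ secrets and $n$ observations such that*
$$a(X;Y_j)\le\frac{m\ln\frac n{n-1}+o(1)}{\ln\ln N}\qquad(j=1,\dots,n),\tag{6}$$
*of each of the following kinds:*

1. *the channels are identical and $a(X;Y)\ge F(m)-o(1)$;*
2. *the channels are deterministic and $a(X;Y)\ge m-o(1)$.*

**Proof.** *The prior.* Put
$$\ell_1=\Big\lfloor\frac{\log_2N}{2n}\Big\rfloor,\qquad\ell_0=\lceil\ln\ell_1\rceil,\qquad H=\sum_{\ell=\ell_0}^{\ell_1}\frac1\ell.$$
Then $H\sim\ln\ln N$, and $H\le\ell_0$ for large $N$. Let $u=\min\{1/2,1-m\}$ in case 1 and $u=0$ in case 2. Set $\mu_1=m$ and $\mu_0=1-m-u$.

A *key* is a triple $(f,\ell,z)$ with $f\in\{0,1\}$, $\ell_0\le\ell\le\ell_1$ and $z\in\mathbb F_2^{n\ell}$. Its probability is
$$\pi_{f,\ell}=\frac{\mu_f\,2^{-n\ell}}{\ell H}.$$
Keys with $f=1$ are called *exposed*. Keys with $f=0$ are omitted if $\mu_0=0$. In case 1 there are also $\ell_0$ *idle* secrets, each of probability $u/\ell_0$. The number of secrets is at most $4\sqrt N+\ell_0\le N$ for large $N$.

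*The channels.* On a key, each observation displays the header $(f,\ell)$. On an exposed key it also displays the following.

- In case 1, it displays $(\Lambda,\Lambda z)$, where $\Lambda$ is a fresh uniform $r\times n\ell$ binary matrix and $r=\ell+\lceil\log_2\ell\rceil$.
- In case 2, observation $j$ displays the $j$-th block of $r=\ell$ bits of $z$.

On an idle secret, each run draws a fresh key from the prior conditioned on the keys, and behaves as on that key. Hence $P_{x,j}=Q_j$ for idle $x$, and idle secrets contribute nothing for a single observation.

*One observation.* Let the key $x=(f,\ell,z)$ produce $y$ with positive probability. At least a fraction $2^{-fr}$ of the keys with this header produce $y$ with the same probability. Therefore
$$\frac{P_{x,j}(y)}{Q_j(y)}\le\frac{2^{fr}\ell H}{\mu_f}\le\frac{2^{fr}\ell^2}{\mu_f}\le2^{\theta_fn\ell},\tag{7}$$
where $\theta_f=f/n+o(1)$ can be chosen independently of $\ell\ge\ell_0$.

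Fix $f$ and a threshold $\tau$. Let $k$ be the least $\ell\in[\ell_0,\ell_1]$ with $\pi_{f,\ell}\le\tau$, or $k=\ell_1+1$ if there is none.

A key with $\ell<k$ has $\gamma_x\le2^{-(k-1-\ell)}$. By (1), these keys contribute at most $2\mu_f/(\ell_0H)$ in total.

A key with $\ell\ge k$ has $\gamma_x\ge2^{n(\ell-k)}\ge1$. By (7), it contributes nothing unless $\ell<k/(1-\theta_f)$. The keys with $k\le\ell<k/(1-\theta_f)$ have total mass at most
$$\frac{\mu_f}H\Big(\frac1{\ell_0}+\ln\frac1{1-\theta_f}\Big).$$
These bounds do not depend on $\tau$, and summing them over $f$ gives (6).

*All observations.* Take $\tau=u/\ell_0$ in case 1 and $\tau=1/\ell_0$ in case 2. For large $N$, every key has probability below $\tau$.

An exposed key can be decoded from $Y$. In case 2 this always succeeds. In case 1 it succeeds when the stacked $nr\times n\ell$ matrix has trivial kernel, which fails with probability at most $2^{n\ell-nr}\le1/\ell_0$. Let $\hat x(y)$ be the decoded key, defined as an arbitrary exposed key when decoding fails. The exposed keys contribute
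$$\sum_y\sum_{x\text{ exposed}}\big(p(x)P_x(y)-\tau\bar P(y)\big)^+\ge\Pr(X=\hat x(Y))-\tau\ge m-o(1).$$

In case 1, each idle secret $x$ has $\gamma_x=1$. The headers of $Y_1$ and $Y_2$ differ with probability $1-o(1)$ on an idle secret, and never differ on a key. Thus $\mathrm{TV}(P_x,\bar P)\ge1-u-o(1)$. The idle secrets add $u(1-u)-o(1)$, and $m+u(1-u)=F(m)$. □

### 5.3. The lower bounds in Theorems 1–3

For Theorem 1 it suffices to take $n=2$. Use Proposition 2 with $K=2$ and $M=\lfloor(N-1)/2\rfloor$, so that $H_M\ge\frac12\ln N$. The choice $\beta=\min\{\frac12,\frac13\varepsilon\ln N\}$ respects the budget and gives $a(X;Y)\ge\beta/4$.

For Theorem 2 with $\lambda=0$, use Proposition 2 with $\beta=1/2$, fixed $K$ and $M=\lfloor(N-1)/K\rfloor$. Any fixed number of runs has budget $O(1/\ln N)$, which is eventually below $\varepsilon_N$. Further runs cannot decrease advantage, so the lower limit is at least $(1-1/K)/4$. Now let $K\to\infty$.

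For $\lambda>0$ and finite $n$, use Proposition 3 with any $0<m<\min\{1,\lambda/\kappa_n\}$. The budget $(m\kappa_n+o(1))/\ln\ln N$ is eventually below $\varepsilon_N$. Letting $m$ increase proves the lower bounds in Theorems 2 and 3. The case $n=\infty$ follows because $\kappa_n\to1$. For $\lambda=0$, the lower bound in Theorem 3 is trivial.

## 6. Conclusion and related work

We have determined, up to a constant, how much conditionally independent observations can reinforce one another in the model of [2]. We have also found the exact limit when $\varepsilon\ln N\to\infty$ and $\varepsilon\ln\ln N$ converges. The best constant in Theorem 1 and the exact behavior for $\varepsilon\sim c/\ln N$ remain open. The limit laws are asymptotic and do not give accurate estimates at practical key sizes. Sequential guessing and adaptively chosen channels are not covered.

The model, the notion of advantage and the chain rule are due to Boreale and Corradi [2]. Advantage is an additive leakage in the sense of Alvim et al. [1].

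The closest work on composition is by Kawamoto, Chatzikokolakis and Palamidessi [10]. Their Theorem 3.13 bounds the *multiplicative* $g$-leakage of two channels with a shared input by the sum of the two leakages plus a correction. The correction depends on the prior, is unbounded even for two secrets, and does not vanish with the individual leakages. They leave the additive case for future work. Our theorems treat that case for the family of gain functions in [2], with bounds that depend on the prior only through $N$.

Min-capacity, or maximal leakage, is subadditive [8,9], but it does not measure the value of an observation under a given prior. The results of [3,14] concern many repetitions of a fixed channel on a fixed secret space. Here the secret space grows, and the effects appear with two observations.

In economics it is well known that signals can be worth more together than apart. Radner and Stiglitz [12] exhibit a nonconcavity in the value of information, and Remark 2 is an example in that spirit. Börgers, Hernando-Veciana and Krähmer [4] and Chen and Waggoner [6] study when signals are complements or substitutes. Our results give the largest possible extent of complementarity for the family of list-search problems.

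Several of our tools are classical. Up to normalization, $J_\gamma$ is DeGroot's statistical information [7]. The representation of $f$-divergences as integrals of $J_\gamma$, used in Lemmas A2 and A4, can be found in [11,13]. Lemma A2 uses the usual truncation method for independent variables. Random linear hashing goes back to Carter and Wegman [5].

## Appendix A. Proofs

Throughout, we consider a system with at most $N$ secrets, where $N\ge3$, and budget $\varepsilon$. Constants in $O(\cdot)$ are absolute. When $x$ is fixed, we write $R_j=P_{x,j}/Q_j$. Under $Q$, the $R_j$ are independent, nonnegative and of mean one, and $L_x=\prod_jR_j$. For $0<d\le1/2$, define
$$h_d(x)\triangleq\frac1d\sum_j\int_{1-d}^{1+d}J_\gamma(P_{x,j},Q_j)\,d\gamma,\qquad\Delta_x\triangleq E_Q\Big|L_x-1-\sum_j(R_j-1)\Big|.$$
By convexity,
$$\ln\frac{1+d}{1-d}\le2.2\,d\qquad(0\le d\le1/2).\tag{A.1}$$

### A.1. The logarithmic bound

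**Lemma A1.** *If the numbers $\ln p(x)$, $x\in S$, lie in an interval of length $w$, then*
$$\sum_{x\in S}p(x)h_d(x)\le(2w/d+4)\,\varepsilon.$$

**Proof.** In the definition of $h_d(x)$, substitute $\gamma=e^t/p(x)$. Then $d\gamma=\gamma\,dt\le\frac32dt$. By (A.1), the ranges of $t$ for all $x\in S$ lie in a common interval of length $w+2.2d$. Integrate (3), with $\tau'=e^t$, over that interval. □

**Lemma A2.** *Let $0<d\le1/2$, and let $\gamma>0$ satisfy $|\gamma-1|\ge d$. For every $x$:*

1. $J_\gamma(P_x,Q)\le2h_d(x)$;
2. $\mathrm{TV}(P_x,Q)\le d+2h_d(x)$;
3. $\Delta_x\le\min\{5h_d(x),\,2\xi_x^2\}$;
4. $J_\gamma(P_x,Q)\le\sum_jJ_\gamma(P_{x,j},Q_j)+5\xi_x^2/d$.

**Proof.** Expectations are under $Q$. Write $h=h_d(x)$, $L=L_x$ and $U_j=R_j-1$. Let $c_j$ be $U_j$ clipped to $[-d,d]$, and let $r_j=U_j-c_j$. Integrating $(R_j-\gamma')^+$ over $\gamma'\in[1,1+d]$, and $(\gamma'-R_j)^+$ over $\gamma'\in[1-d,1]$, gives
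$$h=\sum_jE\Big[\frac{c_j^2}{2d}+|r_j|\Big].$$
Put $Z_j=c_j-Ec_j$. Then $|Z_j|\le1$ and $U_j-Z_j=r_j-Er_j$. Hence $v=\sum_jEZ_j^2$ and $b=\sum_jE|U_j-Z_j|$ satisfy
$$v/d+b\le2h.$$
In particular $v\le h$.

Let $L'=\prod_j(1+Z_j)$. All factors of $L$ and $L'$ are nonnegative with mean one, so replacing them one at a time gives $E|L-L'|\le b$. If $h\le1$, independence gives
$$E(L'-1)^2\le e^v-1\le2v,\qquad E\Big(L'-1-\sum_jZ_j\Big)^2\le e^v-1-v\le v^2.$$

Define $f(t)=(\pm t-|\gamma-1|)^+$, with the sign of $\gamma-1$. Then $J_\gamma(P_x,Q)=Ef(L-1)$ and $J_\gamma(P_{x,j},Q_j)=Ef(U_j)$. The function $f$ is 1-Lipschitz, vanishes on $[-d,d]$, and satisfies $f(t)\le t^2/(4d)$.

*Parts 1 and 2.* If $h\le1$, then $Ef(L-1)\le b+v/(2d)\le2h$. If $h>1$, part 1 follows from (1). Part 2 follows from $\mathrm{TV}\le d+J_{1+d}$.

*Part 3.* If $h\le1$, then $\Delta_x\le2b+v\le4h$. If $h>1$, then $\Delta_x\le2+b+\sqrt v\le5h$. For the other bound, use
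$$L-1-\sum_jU_j=\sum_j(R_1\cdots R_{j-1}-1)U_j.$$
Since $E|R_1\cdots R_{j-1}-1|\le\sum_{i<j}E|U_i|$ and $\sum_jE|U_j|=2\xi_x$, we obtain
$$\Delta_x\le\sum_{i<j}E|U_i|\,E|U_j|\le2\xi_x^2.$$

*Part 4.* For all real $s,t$,
$$f(s+t)\le f(s)+f(t)+2|st|/d.$$
Indeed, suppose $|s|\ge|t|$. If $|s|\le d/2$, the left side vanishes. Otherwise it is at most $f(s)+|t|\le f(s)+2|st|/d$. Induction and independence now give
$$Ef\Big(\sum_jU_j\Big)\le\sum_jEf(U_j)+4\xi_x^2/d.$$
Replacing $\sum_jU_j$ by $L-1$ adds at most $\Delta_x\le\xi_x^2/d$. □

The next lemma controls the dependence between the observations. The bound is linear in $\varepsilon$ because first-order terms cancel when averaged over the prior.

**Lemma A3.** $\mathrm{TV}(\bar P,Q)=O(\varepsilon\ln N)$.

**Proof.** We have $\bar P/Q=\sum_xp(x)L_x$, and $\sum_xp(x)(P_{x,j}/Q_j-1)=0$ for each $j$. Hence
$$2\,\mathrm{TV}(\bar P,Q)\le\sum_xp(x)\Delta_x.$$
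Put $\theta=\varepsilon/N^2$ and split the sum into three parts.

1. If $p(x)\ge N\varepsilon$, then Lemma A2(3) and (4) give $p(x)\Delta_x\le2\varepsilon^2/p(x)\le2\varepsilon/N$. These terms total at most $2\varepsilon$.

2. For $\theta<p(x)<N\varepsilon$, use Lemmas A2(3) and A1 with $d=1/2$ and $w=3\ln N$. These terms total $O(\varepsilon\ln N)$.

3. If $p(x)\le\theta$, let $\gamma=\theta/p(x)\ge1$. Write $R_j-1=c_j+r_j$, with $c_j=\min\{R_j,\gamma\}-1$ and $r_j=(R_j-\gamma)^+$. Since $c_j^2\le\gamma|R_j-1|$, (4) gives $\sum_jE_Qc_j^2\le2\theta\varepsilon/p(x)^2$. Also $E_Qr_j=J_\gamma(P_{x,j},Q_j)$. Centering both parts and using $\Delta_x\le2+E_Q|\sum_j(R_j-1)|$, we get
$$p(x)\Delta_x\le2\theta+\sqrt{2\theta\varepsilon}+2p(x)\sum_jJ_{\theta/p(x)}(P_{x,j},Q_j).$$
By (3), these terms total at most $2N\theta+N\sqrt{2\theta\varepsilon}+2\varepsilon\le5\varepsilon$. □

**Theorem A1** *(Theorem 1, upper bound).* $a(X;Y)=O(\varepsilon\ln N)$.

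**Proof.** Fix $\tau=1/\alpha$. The list $w_y=\{x:p(x)P_x(y)>\tau\bar P(y)\}$ satisfies $\tau|w_y|\le1$. Therefore
$$\sum_y\sum_{x\in w_y}\big(p(x)P_x(y)-\tau\bar P(y)\big)\le\sum_{x,y}\big(p(x)P_x(y)-\tau Q(y)\big)^++\sum_y\big(Q(y)-\bar P(y)\big)^+.$$
Subtracting $\sum_x(p(x)-\tau)^+$ yields
$$A_\alpha(X;Y)/\alpha\le\sum_xp(x)J_{\gamma_x}(P_x,Q)+\mathrm{TV}(\bar P,Q).$$
Lemma A3 bounds the last term. For the sum, put $d_x=\min\{|\gamma_x-1|,1/2\}$ and assign each secret to the first case that applies.

1. $p(x)d_x\ge N\varepsilon$. By (4), $p(x)\xi_x^2/d_x\le\varepsilon/N$. By Lemma A2(4) and (3), these terms total at most $6\varepsilon$.

2. $p(x)\le\varepsilon/N$. These terms total at most $\varepsilon$.

3. $d_x=1/2$. Here $\varepsilon/N<p(x)<2N\varepsilon$. By Lemmas A2(1) and A1, these terms total $O(\varepsilon\ln N)$.

4. $d_x<1/2$. Here $2\tau/3<p(x)<2\tau$. Put $d_0=\varepsilon/(4N\tau)$. If this case occurs, the failure of case 2 gives $d_0<1/2$, and the failure of case 1 gives $d_x<6N^2d_0$.

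   For the secrets with $d_x<d_0$, the numbers $\ln p(x)$ lie in an interval of length $2.2d_0$, by (A.1). By (1) and Lemmas A2(2) and A1, their terms total at most $2\tau Nd_0+17\varepsilon\le18\varepsilon$.

   Divide the others into $O(\ln N)$ groups $d\le d_x<\min\{2d,1/2\}$, where $d=2^kd_0$ and $k\ge0$. Within a group, the numbers $\ln p(x)$ lie in an interval of length $4.4d$. By Lemmas A2(1) and A1, each group totals at most $26\varepsilon$. □

### A.2. The limit law

The next lemma shows that if the combined evidence moves a secret a long way, then the separate observations must already move it across many thresholds.

**Lemma A4.** *Fix $2\le n\le\infty$ and $0<\zeta<1/2$. There are $\delta\in(0,1/2)$ and $T>0$, depending only on $n$ and $\zeta$, with the following property. In every system with $n$ observations (any finite number if $n=\infty$), for all $x$ and $s\ge T$,*
$$(\kappa_n-\zeta)\,P_x\big(\ln L_x\ge(1-\delta)s\big)\le\zeta+\sum_j\int_1^{2s}J_{e^{s-\ell}}(P_{x,j},Q_j)\,\frac{d\ell}\ell.$$

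**Proof.** Let $q$ denote the probability on the left and $\Gamma$ the sum of integrals. Put $\iota_j=\ln R_j$. In this proof $E$ and $\Pr$ refer to $P_x$, under which the $\iota_j$ are finite and independent. We will choose $T\ge1/\delta$, so that $\delta s\ge1$.

*Finite $n$.* Take $\delta<1/(n+1)$. For $t\ge0$,
$$J_{e^t}(P_{x,j},Q_j)=E(1-e^{t-\iota_j})^+\ge(1-e^{-\delta s})\Pr(\iota_j\ge t+\delta s).$$
Let $\theta_j$ be $\iota_j/s-\delta$ clipped to $[0,1-\delta]$. Restricting the integrals to $\ell=(1-\theta)s$ with $0\le\theta\le1-\delta$ gives
$$\Gamma\ge(1-e^{-\delta s})\,E\sum_j\ln\frac1{1-\theta_j}.$$

On the event $\sum_j\iota_j\ge(1-\delta)s$, we have $\sum_j\theta_j\ge1-(n+1)\delta$. Indeed, either some $\theta_j$ equals $1-\delta$, or $\theta_j\ge\iota_j/s-\delta$ for all $j$. By convexity,
$$\Gamma\ge q\,(1-e^{-\delta s})\,n\ln\frac n{n-1+(n+1)\delta}.$$
The claim follows by taking $\delta$ small and then $T$ large.

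*Any number of observations.* Put $\sigma=(1-\delta)s$ and
$$D_j(b)=\int_{-\infty}^bJ_{e^t}(P_{x,j},Q_j)\,dt.$$
The ratio $J_\gamma/\gamma$ is nondecreasing on $(0,1]$, so $D_j(-\delta s)\le e^{-\delta s}D_j(0)\le e^{-\delta s}D_j(\sigma)$. Restricting the integrals in $\Gamma$ to $\delta s\le\ell\le(1+\delta)s$ therefore gives
$$\sum_jD_j(\sigma)\le\frac{(1+\delta)s}{1-e^{-\delta s}}\,\Gamma.\tag{A.2}$$

Define $\psi(z)=z$ for $z\le\sigma$ and $\psi(z)=\sigma+1-e^{\sigma-z}$ for $z>\sigma$. For fixed $z$, let $\varphi(r)=r\psi(z+\ln r)$, with $\varphi(0)=0$. This function is continuous at $0$ and continuously differentiable on $(0,\infty)$. Its second derivative is $1/r$ for $r<e^{\sigma-z}$ and zero for $r>e^{\sigma-z}$. Taylor's formula at $r=1$ with integral remainder, together with $E_QR_j=1$, gives
$$E\psi(z+\iota_j)-\psi(z)=E_Q\varphi(R_j)-\varphi(1)=\int_0^\infty\varphi''(\gamma)J_\gamma(P_{x,j},Q_j)\,d\gamma=D_j(\sigma-z).$$

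Write $z^-=\max\{-z,0\}$. Since $J_{e^t}$ is nonincreasing for $t\ge0$,
$$D_j(\sigma-z)\le(1+z^-/\sigma)D_j(\sigma).$$
Every partial sum $Z$ of the $\iota_j$ satisfies $EZ^-\le Ee^{-Z}\le1$. Starting from $\psi(0)=0$ and adding the $\iota_j$ one at a time, we obtain
$$E\psi(\ln L_x)\le(1+1/\sigma)\sum_jD_j(\sigma).$$
On the other hand, $\psi(z)\ge\sigma1_{z\ge\sigma}-z^-$, so the left side is at least $\sigma q-1$. With (A.2), this gives
$$q\le\frac1\sigma+\frac{(1+1/\sigma)(1+\delta)}{(1-\delta)(1-e^{-\delta s})}\,\Gamma.$$
Again take $\delta$ small and then $T$ large. □

**Theorem A2** *(Theorem 2, upper bound).* *If $\varepsilon_N\ln\ln N\to\lambda<\infty$, then*
$$\limsup_{N\to\infty}\Phi_n(N,\varepsilon_N)\le F(\min\{1,\lambda/\kappa_n\}).$$

**Proof.** Fix $\zeta\in(0,1/2)$ and take $\delta,T$ from Lemma A4, enlarging $T$ so that $e^{-\delta T}\le\zeta$. Let $N$ be large enough that $\varepsilon=\varepsilon_N\le1/4$ and $2\ln N>T$. Fix a system and a threshold $\tau=1/\alpha$. We may assume $\tau\le1$, since advantage vanishes otherwise. Put $s_x=\ln\gamma_x$ and divide the contributions in (2) into three groups.

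1. *Extreme secrets.* By (1), those with $s_x<-T$ contribute at most $e^{-T}\le\zeta$. Those with $s_x>2\ln N$ have $p(x)\le N^{-2}$ and contribute at most $1/N$.

2. *Near secrets: $|s_x|\le T$.* Let $u$ be their total mass. Lemmas A2(2) and A1, with $d=\sqrt\varepsilon$, give
$$\sum_{x\text{ near}}p(x)\mathrm{TV}(P_x,Q)\le\omega\triangleq(1+8T)\sqrt\varepsilon+8\varepsilon.$$
By convexity, $\mathrm{TV}(\bar P,Q)\le\omega+1-u$. By (1) and the triangle inequality, the near secrets contribute at most $u(1-u)+2\omega$.

3. *Far secrets: $T<s_x\le2\ln N$.* The contribution of such an $x$ is at most $p(x)P_x\{y:P_x(y)>\gamma_x\bar P(y)\}$. Let
$$B=\{y:\bar P(y)<e^{-\delta T}Q(y)\}.$$
Then $\sum_xp(x)P_x(B)=\bar P(B)\le\zeta$. For $y\notin B$, the inequality $P_x(y)>\gamma_x\bar P(y)$ implies $\ln L_x(y)\ge s_x-\delta T\ge(1-\delta)s_x$. Hence the far secrets contribute at most $\zeta+m'$, where
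$$m'\triangleq\sum_{x\text{ far}}p(x)P_x\big(\ln L_x\ge(1-\delta)s_x\big)\le1-u.$$

Adding the three groups and using (5), we get
$$A_\alpha(X;Y)/\alpha\le F(m')+2\zeta+2\omega+1/N.$$

It remains to bound $m'$. Apply Lemma A4 with $s=s_x$ to each far secret, multiply by $p(x)$, and sum. Since $e^{s_x-\ell}=\tau e^{-\ell}/p(x)$, we can use (3) with $\tau'=\tau e^{-\ell}$ for each $\ell\in[1,4\ln N]$. This gives
$$(\kappa_n-\zeta)m'\le\zeta+\varepsilon\ln(4\ln N).\tag{A.3}$$
All bounds are uniform in the system and in $\tau$. Let $N\to\infty$, so that $\omega\to0$ and $\varepsilon\ln(4\ln N)\to\lambda$. Then let $\zeta\to0$. □

### A.3. Deterministic channels

**Theorem A3** *(Theorem 3, upper bounds).* *For deterministic channels and $N\ge16$, $a(X;Y)=O(\varepsilon\ln\ln N)$. Moreover, if $\varepsilon_N\ln\ln N\to\lambda<\infty$, then $\limsup_N\Phi_n^{\det}(N,\varepsilon_N)\le\min\{1,\lambda/\kappa_n\}$.*

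**Proof.** Let $y(x)=(y_1(x),\dots,y_n(x))$ be the output on $x$, and put $\iota_j(x)=-\ln Q_j(y_j(x))\ge0$. Then
$$J_\gamma(P_{x,j},Q_j)=\begin{cases}\gamma(1-e^{-\iota_j(x)})&\text{if }\gamma\le1,\\(1-\gamma e^{-\iota_j(x)})^+&\text{if }\gamma\ge1.\end{cases}\tag{A.4}$$
The union bound gives $\mathrm{TV}(P_x,\bar P)=1-\bar P(y(x))\le\xi_x$. By (A.4), $h_{1/2}(x)\ge\frac34\xi_x$.

Fix $\tau$ and put $s_x=\ln\gamma_x$. By (1) and Lemma A1, for every $T>0$,
$$\sum_{x:\,|s_x|\le T}p(x)J_{\gamma_x}(P_x,\bar P)\le\tfrac43(8T+4)\varepsilon.\tag{A.5}$$
Use (A.5) for the near secrets in the proof of Theorem A2. The total becomes at most $m'+2\zeta+o(1)$, and (A.3) proves the second assertion.

For the first assertion, take $T=2\ln\ln N\ge2$. By (1), (A.4) and (3), the secrets with $s_x\le0$ contribute at most $\sum_{s_x\le0}p(x)\gamma_x\xi_x\le\varepsilon$. Those with $0<s_x\le T$ contribute $O(\varepsilon\ln\ln N)$ by (A.5). Those with $p(x)\le\varepsilon/N$ contribute at most $\varepsilon$.

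Let $B=\{y:\bar P(y)<Q(y)/\ln N\}$. Since $\ln N\ge2$, we have $Q(B)\le2\,\mathrm{TV}(\bar P,Q)$. Lemma A3 then gives $\bar P(B)\le Q(B)/\ln N=O(\varepsilon)$. This bounds the mass of the secrets with $y(x)\in B$.

Let $S$ be the set of remaining secrets with a nonzero contribution. For $x\in S$ we have $\gamma_x\bar P(y(x))<1$ and $y(x)\notin B$, so
$$\sum_j\iota_j(x)\ge s_x-T/2\ge s_x/2\ge1.\tag{A.6}$$
Thus $\xi_x\ge1-Q(y(x))\ge1/2$, and (4) gives $\varepsilon/N<p(x)\le2\varepsilon$. The numbers $s_x$, $x\in S$, therefore lie in a subinterval of $[2,\infty)$ of length $\ln(2N)$. Consequently, $S$ is covered by $O(\ln\ln N)$ sets
$$S_b=\{x\in S:2b\le s_x\le4b\},\qquad b\ge1.$$

Fix $x\in S_b$ and put $k_j=\min\{\iota_j(x),b\}$. By (A.4),
$$\int_{-1}^bJ_{e^t}(P_{x,j},Q_j)\,dt\ge(1-e^{-1})(1-e^{-k_j})+(k_j-1+e^{-k_j})\ge k_j/2.$$
By (A.6), $\sum_jk_j\ge b$. As $x$ ranges over $S_b$ and $t$ over $[-1,b]$, the number $t+\ln p(x)$ stays in an interval of length $3b+1\le4b$. Integrating (3) with respect to $\ln\tau'$ over this interval gives
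$$\frac b2\,p(S_b)\le4b\,\varepsilon.$$
Each $S_b$ thus has mass at most $8\varepsilon$, so $S$ contributes $O(\varepsilon\ln\ln N)$. □
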